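\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\title{Posterior concentration in under-reported\\ spatio-temporal Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ independent sequences of a Hawkes process on $[0,1]\times[0,1]^d$, started empty. Each event is recorded independently, with an unknown probability that depends on its time and place. For a Poisson process this probability cannot be separated from the event rate. We show that self-excitation separates them. Assume that the parameters are bounded, that the background rate and the reporting probability are bounded away from zero, and that the background rate and the triggering kernel are continuous, with the kernel positive at the origin. Then the law of the recorded events determines all three functions if and only if the underlying process is not a P\'olya process. Outside this case, for $\alpha$-H\"older parameters, a matched Gaussian process prior recovers them at the rate $n^{-\alpha/(2\alpha+d+1)}\sqrt{\log n}$. Up to the logarithm, this is the minimax lower bound for complete data. If reporting is known to depend on location only, the logarithm disappears. If in addition the kernel has finite range and the parameters are smooth enough, the expected number of unreported events has a $\sqrt n$-consistent, asymptotically normal estimator. For smooth kernels with a delayed onset, a time-varying reporting probability cannot be estimated at any polynomial rate.
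\end{abstract}

\tableofcontents

\section{Introduction}

A Hawkes process describes events that either arise spontaneously or are triggered by earlier events \cite{Hawkes}. Its spatio-temporal version is a standard model for earthquakes, crime and infectious disease \cite{Ogata,Mohler,Reinhart}. In all three fields the record is incomplete, to a degree that changes with time and place. The missing events still have offspring, so a fit that ignores them confuses triggered activity with background activity \cite{SW}.

The number of missing events is often itself the quantity of interest. For a Poisson process it cannot be learnt from the record: events of rate $\mu$ reported with probability $p$ reveal only the product $p\mu$. Applied work therefore relies on outside information, informative priors or restrictions on the form of $p$ \cite{Stoner,Collins}. We ask whether self-excitation can replace this information.

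Bayesian nonparametric theory for Hawkes processes has been developed for complete records. In the temporal case, contraction rates are given in \cite{DRR,SRR} and Bernstein--von Mises theorems in \cite{DR}. Our starting point is the work of Miscouridou and Sulem \cite{MS}. They study repeated sequences of a non-stationary spatio-temporal process and obtain $L_1$ rates for the background and the kernel. Their identifiability and $L_1$ arguments read the background from the period before the first event, and the kernel from the period before the second. Under-reporting removes this possibility, since the first recorded event may have hidden ancestors.

For incomplete records there are Monte Carlo and likelihood-free algorithms \cite{Shelton,Deutsch,Das}, and some negative results at second order. The spectrum of a thinned stationary Hawkes process with exponential kernel does not determine its four parameters \cite{MH}. A similar obstruction appears in discrete-time epidemic models \cite{BH}. A positive precedent is neutron multiplicity counting, where three moments of a branching process are solved for three scalar unknowns, which may include the detector efficiency \cite{CH}. We know of no earlier result that identifies or estimates the background, the kernel and the reporting probability as three unknown functions.

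\paragraph{Contribution.}
We work with bounded parameters. In the first three results the background and the kernel are continuous and the kernel is positive at the origin, as are the usual exponential, Gaussian and Omori kernels.
\begin{enumerate}
\item The three functions are identifiable except for the P\'olya process, whose background and kernel are constant over the whole domain (Theorem~\ref{thm:id}). This includes the absolute level of reporting.
\item Outside this case, the parameter is a Lipschitz function of the recorded law, up to the square root of a logarithm (Theorem~\ref{thm:stab}). Posteriors therefore contract at the complete-data rate, up to $\sqrt{\log n}$ (Theorem~\ref{thm:post} and Proposition~\ref{prop:gp}).
\item For purely spatial reporting, finite range and smooth parameters, there are asymptotically exact confidence intervals of length of order $n^{-1/2}$ for the expected number of unreported events (Theorem~\ref{thm:dark}).
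\item The polynomial exponent in the contraction rate is optimal, and positivity at the origin cannot simply be dropped from the rate results (Proposition~\ref{prop:lower}).
\end{enumerate}

The proof has two main steps. Pairs of events show that if two models fit the record equally well, then one of them has the smaller reporting probability \emph{everywhere}. Larger groups of nearly coincident events then show that such a one-sided discrepancy forces the P\'olya process. Our pair equation is a non-stationary form of the Wiener--Hopf equation of \cite{Hawkes,BM}. Nearly coincident triples are used in \cite{MoS} for a different purpose, the detection of mutual excitation. The passage from a Hellinger rate to a parameter rate through a stability estimate is borrowed from Bayesian inverse problems \cite{MNP}.

Section~\ref{sec:setup} defines the model and the prior. Section~\ref{sec:conc} states the rates, and Section~\ref{sec:proofs} proves the main results. The appendices contain the technical lemmas and the lower bounds.

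\section{Setup and Methodology}\label{sec:setup}

\subsection{Setup}

Let $d\ge0$ and $S=[0,1]\times[0,1]^d$, with points $x=(t_x,s_x)$. Put $S_t=[0,t)\times[0,1]^d$. We write $x\prec z$ if $t_x<t_z$, and $\bx\prec z$ if this holds for every entry of $\bx=(x_1,\dots,x_k)$.

Kernels $g$ are defined on $B=[0,a]\times[-b,b]^d$, where $0<a,b\le1$, and are zero elsewhere. The setting of \cite{MS} is $a,b<1/2$, while $a=b=1$ places no restriction on the range. We put
\[
G(x,z)=g(z-x)\mathbf 1\{x\prec z\},\qquad \lambda(z;\bx)=\mu(z)+\sum_iG(x_i,z).
\]

\begin{definition}
Let $\theta=(\mu,g,p)$, and let $N$ be the point process on $S$ with conditional intensity $\lambda(z;N)$. Given $N$, keep each point $x$ independently with probability $p(x)$. The retained points form the under-reported Hawkes process $Y$. Its law is denoted by $P_\theta$.
\end{definition}

We observe independent copies $Y^1,\dots,Y^n$ with true parameter $\theta_0$. For $L>1$, let $\Theta_L$ be the set of measurable parameters with
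\[
1/L\le\mu\le L,\qquad 0\le g\le L,\qquad 1/L\le p\le1 .
\]
For $j\in\{1,2,\infty\}$ define
\[
\|\theta-\theta'\|_j=\|\mu-\mu'\|_{L_j(S)}+\|G-G'\|_{L_j(S^2)}+\|p-p'\|_{L_j(S)} .
\]
When $a,b<1$, the middle term is equivalent to $\|g-g'\|_{L_j(B)}$.

\begin{assumption}\label{ass:reg}
The true parameter lies in $\Theta_L$, $\mu_0$ is continuous on $S$, $g_0$ is continuous on $B$, and $c:=g_0(0,0)>0$.
\end{assumption}

No regularity of $p_0$ is needed here, and $\|g_0\|_1$ may exceed one. We say that $\theta_0$ is of \emph{P\'olya type} if $\mu_0$ is constant and $G_0(x,z)=c$ for all $x\prec z$. This cannot happen when $a<1$.

\begin{theorem}[Identifiability]\label{thm:id}
Under Assumption~\ref{ass:reg}, the following are equivalent.
\begin{enumerate}
\item[(i)] Every $\theta\in\bigcup_{L'>1}\Theta_{L'}$ with $P_\theta=P_{\theta_0}$ equals $\theta_0$ almost everywhere.
\item[(ii)] $\theta_0$ is not of P\'olya type.
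\end{enumerate}
\end{theorem}

\subsection{Methodology}\label{sec:method}

The likelihood, or Janossy density, of $N$ on $S_t$ is \cite[Chapter 7]{DVJ}
\begin{equation}\label{eq:J}
J_t(\bx)=\prod_i\lambda(x_i;\bx)\,\exp\Big(-\int_{S_t}\lambda(z;\bx)\,dz\Big).
\end{equation}
Integrating out the hidden events gives the likelihood of $Y$,
\[
j_\theta(\bx)=\prod_ip(x_i)\sum_{l\ge0}\frac1{l!}\int_{S^l}J_1(\bx,\bw)\prod_{i\le l}(1-p(w_i))\,d\bw>0 .
\]
A prior $\Pi$ on $\Theta_L$ gives the posterior $d\Pi_n(\theta)\propto\prod_{i\le n}j_\theta(Y^i)\,d\Pi(\theta)$.

As in \cite{MS}, our main examples are transformed Gaussian processes:
\begin{equation}\label{eq:prior}
\mu=\sigma_1(Z_1+W_1),\qquad g=\sigma_2(Z_2+W_2),\qquad p=\sigma_3(Z_3+W_3).
\end{equation}
The $Z_i$ are standard normal intercepts and the $W_i$ are centred Gaussian processes, all independent. The links $\sigma_i$ are nondecreasing and Lipschitz, with values in $[1/L,L]$, $[0,L]$ and $[1/L,1]$ respectively. Scaled sigmoids are allowed, and so is the identity clipped to the interval.

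We say that reporting is \emph{spatial} if $p$ does not depend on time. A prior with spatial reporting is obtained by replacing $W_3(t,s)$ with $W_3(0,s)$.

\section{Posterior concentration}\label{sec:conc}

\subsection{General results}

Let $h(\theta,\theta')^2=\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}})^2$ be the squared Hellinger distance for one recorded sequence. Put
\[
\omega(x)=x\sqrt{\log(e+1/x)},\qquad\omega(0)=0 .
\]
This function is increasing, and $x\le\omega(x)$ and $\omega(Cx)\le C\omega(x)$ for $C\ge1$. Our central result is a global inverse inequality. It requires no smoothness of the competing parameter $\theta$.

\begin{theorem}[Stability]\label{thm:stab}
Under Assumption~\ref{ass:reg} there is $C=C(\theta_0,L)$ such that the following hold for all $\theta\in\Theta_L$.
\begin{enumerate}
\item[(i)] If $\theta_0$ is not of P\'olya type, then $\|\theta-\theta_0\|_1\le C\,\omega(h(\theta,\theta_0))$.
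\item[(ii)] If $\theta$ and $\theta_0$ both have spatial reporting, then $\|\theta-\theta_0\|_2\le C\,h(\theta,\theta_0)$.
\end{enumerate}
\end{theorem}

The conditions on the prior involve sequences $\bar\epsilon_n\le\epsilon_n\to0$ with $n\bar\epsilon_n^2\to\infty$. They are required for large $n$.

\begin{assumption}[Prior mass]\label{ass:mass}
For some $c_1>0$,
\[
\Pi\big(\mu\ge\mu_0,\ g\ge g_0,\ p\le p_0,\ \|\theta-\theta_0\|_\infty\le\bar\epsilon_n\big)\ge e^{-c_1n\bar\epsilon_n^2}.
\]
\end{assumption}

\begin{assumption}[Sieves]\label{ass:sieve}
For every $c_2>0$ there are $c_3>0$ and sets $\mathcal F_n\subset\Theta_L$ such that $\Pi(\mathcal F_n^c)\le e^{-c_2n\bar\epsilon_n^2}$ and $\mathcal F_n$ is covered by at most $e^{c_3n\epsilon_n^2}$ supremum-norm balls of radius $c_3\epsilon_n$.
\end{assumption}

\begin{theorem}[Concentration]\label{thm:post}
Under Assumptions~\ref{ass:reg}--\ref{ass:sieve} and for $M$ large enough, $\Pi_n(h(\theta,\theta_0)>M\epsilon_n)\to0$ in probability. In the same sense:
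\begin{enumerate}
\item[(i)] if $\theta_0$ is not of P\'olya type, then $\Pi_n(\|\theta-\theta_0\|_1>M\epsilon_n\sqrt{\log n})\to0$;
\item[(ii)] if $\theta_0$ and the prior have spatial reporting, then $\Pi_n(\|\theta-\theta_0\|_2>M\epsilon_n)\to0$.
\end{enumerate}
\end{theorem}

The case $p_0\equiv1$ is included, so one need not know whether any events are missing.

\subsection{Application to Gaussian process priors and H\"older smooth functions}

\begin{proposition}[Gaussian process priors]\label{prop:gp}
Use the prior \eqref{eq:prior}, or its spatial version if $w_3$ below does not depend on time. Suppose that $\theta_0=(\sigma_1(w_1),\sigma_2(w_2),\sigma_3(w_3))$ with $w_i\in C^\alpha$, $\alpha>0$. Then Assumptions~\ref{ass:mass} and~\ref{ass:sieve} hold in each of the following cases.
\begin{enumerate}
\item[(i)] The $W_i$ are Mat\'ern processes with spectral density $(1+|\xi|^2)^{-\alpha-(d+1)/2}$, and $\epsilon_n\asymp n^{-\alpha/(2\alpha+d+1)}$.
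\item[(ii)] The $W_i$ have covariance $\exp(-|x-x'|^2/\ell_i^2)$ given independent inverse-gamma variables $\ell_i^{d+1}$, and $\epsilon_n$ is the rate in (i) times a power of $\log n$.
\end{enumerate}
\end{proposition}

The second prior does not depend on $\alpha$. With clipped links, the smoothness condition holds whenever $\theta_0\in\Theta_L$ has $C^\alpha$ components.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\theta_0\in\Theta_L$ have $C^\alpha$ components, with $1/L<\mu_0<L$, $g_0<L$ and $1/L<p_0<1$. Consider minimax $L_1$ risks over the intersection of $\Theta_L$ with any $C^\alpha$ ball centred at $\theta_0$.
\begin{enumerate}
\item[(i)] If $g_0(0,0)>0$, the risk for each of $\mu$, $g$ and $p$ is at least a constant times $n^{-\alpha/(2\alpha+d+1)}$. This holds even if the other two functions are known and all events, their parents and their reporting status are observed.
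\item[(ii)] If $g_0\in C^\infty(\mathbb R^{d+1})$ vanishes for $t\le\tau$, where $0<\tau<1$, then the risk for $p$ is not $O(n^{-\varepsilon})$ for any $\varepsilon>0$.
\end{enumerate}
\end{proposition}

\subsection{Application to the number of unreported events}

The expected number of unreported events per sequence in a Borel set $A\subset S$ is
\[
H_A(\theta)=\E_\theta[N(A)-Y(A)]=\int_A(1/p-1)\,m_1,
\]
where $m_1$ is the mean intensity of $Y$. Lemma~\ref{lem:mom} below gives $|H_A(\theta)-H_A(\theta_0)|\le C(\|p-p_0\|_1+h(\theta,\theta_0))$. The rates of Theorem~\ref{thm:post} therefore apply to $H_A$, uniformly in $A$. With spatial reporting, a correction based on pairs of events attains the parametric rate.

\begin{theorem}[Parametric rate]\label{thm:dark}
Let $a,b<1$ and $|A|>0$. Let $\mathcal K$ be the set of $\theta\in\Theta_L$ with spatial reporting and $C^{d+1}$ norm below a given constant. There are estimators $\hat H_n$ and $\hat V_n$ such that, for every $\theta_0\in\mathcal K$ with $g_0(0,0)>0$,
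\[
\sqrt n\,\big(\hat H_n-H_A(\theta_0)\big)\xrightarrow{d}\mathcal N(0,V),\qquad \hat V_n\xrightarrow{P}V,
\]
for some $V=V(\theta_0)\in(0,\infty)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:stab}}

We first state two lemmas. Let $M_k$ and $m_k=M_k\prod_ip(x_i)$ be the factorial moment densities of $N$ and $Y$, with $M_0=m_0=1$. A superscript indicates the parameter, and $0$ stands for $\theta_0$. Let $T_f$ be the sum of $f$ over ordered $k$-tuples of distinct points of $Y$, so that $\E_\theta T_f=\int fm_k^\theta$.

\begin{lemma}[Moments]\label{lem:mom}
The following hold on $\Theta_L$, with $C_k$ depending only on $k$ and $L$.
\begin{enumerate}
\item[(a)] $\mathbb P(N(S)\ge k)\le(1-e^{-L})^k$, $M_k\le C_k$ and $M_1\ge1/L$.
\item[(b)] For almost all $\bx\prec z$,
\[
M_{k+1}(\bx,z)=\lambda(z;\bx)M_k(\bx)+\int G(w,z)M_{k+1}(\bx,w)\,dw .
\]
\item[(c)] $\E_\theta T_f^2\le C_k\|f\|_2^2$ and $\|m_k^\theta-m_k^{\theta'}\|_2\le C_kh(\theta,\theta')$.
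\item[(d)] The map $\theta\mapsto m_k^\theta$ is continuous for the $L_\infty$ norms.
\end{enumerate}
\end{lemma}

Fix $r\in(0,1/4]$ such that $g_0\ge c/2$ on $[0,r]\times[-2r,2r]^d$. For $0<\eta\le r$ put
\[
U_\eta=(0,\eta)\times[-r,r]^d,\qquad Q_\eta=[\eta,2\eta]\times[1/4,3/4]^d .
\]
Then $Q_\eta-U_\eta\subset S$, and
\begin{equation}\label{eq:vol}
|\{u\in U_\eta:z-u\in S\}|\ge r^d\min(t_z,\eta)\qquad(z\in S).
\end{equation}
For a function $\beta$ on $S$ and functions $\psi,\gamma$ on $\{x\prec z\}$, define on $\{\bx\prec z\}$
\[
\cL_k(\beta,\psi,\gamma)=\Big[\beta(z)+\sum_{i\le k}\psi(x_i,z)\Big]M_k^0(\bx)+\int_{S_{t_z}}(\psi+\gamma)(w,z)M^0_{k+1}(\bx,w)\,dw .
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
Grant Assumption~\ref{ass:reg}. Let $\beta,\psi,\gamma$ be bounded, with $\cL_k(\beta,\psi,\gamma)=0$ a.e.\ for all $k\ge0$. Suppose that $\gamma\ge0$, and that $\gamma$ is bounded away from zero on $\{(w,z):z-w\in U_\eta\}$ for some $\eta\in(0,r]$. Then $\theta_0$ is of P\'olya type.
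\end{lemma}

Lemma~\ref{lem:mom} is proved in Appendix~\ref{app:tech} and Lemma~\ref{lem:rigid} in Section~\ref{sec:rigid}. Write $h=h(\theta,\theta_0)$. In Steps 1--5, constants $C$ depend only on $L,d,c,r$, and constants $C_\eta$ may also depend on $\eta$. Pointwise relations hold almost everywhere.

\paragraph{Step 1: linear equations.}
With $q=1/p$, define for $\bx\prec z$
\begin{equation}\label{eq:E}
\cE_k(\theta;m)=q(z)m_{k+1}(\bx,z)-\lambda(z;\bx)m_k(\bx)-\int G(w,z)q(w)m_{k+1}(\bx,w)\,dw .
\end{equation}
Lemma~\ref{lem:mom}(b) says that $\cE_k(\theta;m^\theta)=0$. By part (c), $\|\cE_k(\theta;m^0)\|_2\le C_kh$. In particular
\[
R:=\|\cE_0(\theta;m^0)\|_2+\|\cE_1(\theta;m^0)\|_2\le Ch .
\]
Set $\Delta=p_0/p-1$, so that $|\Delta|\le L$, and
\[
\beta=p\mu-p_0\mu_0,\qquad\psi(x,z)=p(z)G(x,z)-p_0(z)G_0(x,z),\qquad\gamma(w,z)=p(z)G(w,z)\Delta(w).
\]
Expanding the first term of $\cE_k(\theta;m^0)$ by Lemma~\ref{lem:mom}(b) for $\theta_0$ gives
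\begin{equation}\label{eq:LE}
\cL_k(\beta,\psi,\gamma)=-\frac{p(z)}{\prod_ip_0(x_i)}\,\cE_k(\theta;m^0).
\end{equation}

\paragraph{Step 2: the pair equation.}
Let $\Lambda=M_1^0$. On $L_2(S_t)$ define
\[
\mathsf Gf(x)=\int_{S_t}G_0(x,y)f(y)\,dy,\qquad
\Sigma_tf(x)=\Lambda(x)f(x)+\int_{S_t}[M^0_2(x,w)-\Lambda(x)\Lambda(w)]f(w)\,dw .
\]
Then $\langle f,\Sigma_tf\rangle$ is the variance of $\int_{S_t} f\,dN$ under $\theta_0$. Up to a constant, $\int_{S_t}(f-\mathsf Gf)\,dN$ is the martingale integral $\int_{S_t} f\,(dN-\lambda_0\,dz)$, whose variance is $\int f^2\Lambda$. Hence $(I-\mathsf G^*)\Sigma_t(I-\mathsf G)=\Lambda$. The operator $I-\mathsf G$ is invertible, because $\|\mathsf G^j\|\le L^j/(j-1)!$. So
\[
\Sigma_t^{-1}=(I-\mathsf G)\Lambda^{-1}(I-\mathsf G^*),\qquad\|\Sigma_t^{-1}\|\le C .
\]
It follows that $\Sigma_t^{-1}\Lambda=I-\Gamma_t$, where $\Gamma_t$ has the bounded kernel
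\begin{equation}\label{eq:Gamma}
\Gamma_t(x,w)=G_0(x,w)+G_0(w,x)\frac{\Lambda(w)}{\Lambda(x)}-\int_{S_t}G_0(x,y)G_0(w,y)\frac{\Lambda(w)}{\Lambda(y)}\,dy .
\end{equation}
The first two terms are nonnegative, and the integral is at most $C(t-t_x)$.

For fixed $z$ we have $\cL_1-\Lambda\cL_0=\Sigma_{t_z}(\psi+\gamma)-\Lambda\gamma$ as functions of $x$. By \eqref{eq:LE},
\begin{equation}\label{eq:psi}
\|\psi+\Gamma_{t_z}\gamma\|_2\le CR,\qquad\Big\|\beta+\int(\psi+\gamma)(w,\cdot)\Lambda(w)\,dw\Big\|_2\le CR,
\end{equation}
where the norms are taken over all variables. Since $|p-p_0|\le|\Delta|$ and $\|\gamma\|_j\le L\|\Delta\|_j$, this gives
\begin{equation}\label{eq:reduce}
\|\theta-\theta_0\|_j\le C(\|\Delta\|_j+R),\qquad j=1,2 .
\end{equation}
It remains to bound $\Delta$. Dividing the first relation in \eqref{eq:psi} by $-p(z)$, we get
\begin{equation}\label{eq:pair}
(1+\Delta(z))G_0(x,z)-G(x,z)=\int_{S_{t_z}}\Gamma_{t_z}(x,w)G(w,z)\Delta(w)\,dw+e(x,z),\qquad\|e\|_2\le CR .
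\end{equation}

We record one consequence. For $z\in Q_\eta$ and $u\in U_\eta$, equation \eqref{eq:pair} and $1+\Delta\ge1/L$ imply $g(u)\ge c/(2L)-C\eta-|e(z-u,z)|$. Fix a small $\eta=\eta_0$ and average over $z$ to obtain
\begin{equation}\label{eq:glow}
\int_{U_{\eta_0}}\Big(\frac c{4L}-g(u)\Big)_+du\le CR .
\end{equation}

\paragraph{Step 3: a Volterra equation for $\Delta$.}
Let $\eta\le\eta_0$. Let $\delta$ be the average of $\Delta$ over $Q_\eta$, and put $D(t)=\int_{S_t}|\Delta|$.

In \eqref{eq:pair} take $x=z-u$ with $u\in U_\eta$, and divide by $g_0(u)\ge c/2$. The left side becomes $1+\Delta(z)-g(u)/g_0(u)$. Subtract the same equation with $z$ replaced by $z'\in Q_\eta$; the term $g(u)/g_0(u)$ cancels. Now average over $z'\in Q_\eta$ and over the set of $u$ in \eqref{eq:vol}. This gives
\begin{equation}\label{eq:volt}
\Delta(z)=\delta+\int_{S_{t_z}}K(z,w)\Delta(w)\,dw+E(z),\qquad|E(z)|\le CD(2\eta)+\varrho(z).
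\end{equation}
By \eqref{eq:vol} and Cauchy--Schwarz we may take
\[
\varrho(z)=C_\eta\,t_z^{-1/2}\big(\|e(\cdot,z)\|_2+\|e\|_2\big).
\]
The kernel $K(z,w)$ is the average over $u$ of $\Gamma_{t_z}(z-u,w)G(w,z)/g_0(u)$. If $z-w\in U_r$, one of $G_0(z-u,w)$ and $G_0(w,z-u)$ is at least $c/2$. Thus \eqref{eq:Gamma} yields
\begin{equation}\label{eq:K}
C^{-1}G(w,z)\mathbf 1\{z-w\in U_r\}-C\eta\le K(z,w)\le C .
\end{equation}

\paragraph{Step 4: proof of (ii).}
Suppose that $\Delta$ does not depend on time. Then $D(2\eta)=2\eta\|\Delta\|_1$. Using \eqref{eq:volt} for $t_z\in[\eta,2\eta]$ gives $\|\Delta-\delta\|_2\le C\eta\|\Delta\|_1+C_\eta R$. For small $\eta$, therefore,
\begin{equation}\label{eq:flat}
\|\Delta-\delta\|_2\le C\eta|\delta|+C_\eta R .
\end{equation}
For $z\in[1/2,1]\times[1/4,3/4]^d$, inequalities \eqref{eq:glow} and \eqref{eq:K} give $\int_{S_{t_z}} K(z,w)\,dw\ge C^{-1}-C\eta-CR$. Integrate \eqref{eq:volt} over these $z$ and use \eqref{eq:flat}:
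\[
|\delta|\,(C^{-1}-C\eta-CR)\le C\eta|\delta|+C_\eta R .
\]
Fix $\eta$ small and recall that $|\delta|\le L$. Then $|\delta|\le CR$. By \eqref{eq:reduce} and \eqref{eq:flat},
\begin{equation}\label{eq:spatial}
\|\theta-\theta_0\|_2\le CR,
\end{equation}
which proves (ii).

\paragraph{Step 5: $\Delta$ has essentially one sign.}
Return to general $\Delta$. For $t_z\le\tau:=\min(\eta,R)$, redefine $\varrho(z)=2L$. The bound on $E$ in \eqref{eq:volt} remains true, because $|\Delta|,|\delta|\le L$ and the integral is at most $CD(2\eta)$ there. If $R>0$, Cauchy--Schwarz gives
\[
\|\varrho\|_1\le2L\tau+C_\eta R\sqrt{\log(1/\tau)}\le C_\eta\,\omega(h).
\]
If $R=0$, then $\varrho=0$ a.e. Put $\bar\varrho=\varrho+\|\varrho\|_1$.

Integrating the absolute value of \eqref{eq:volt} over $S_{2\eta}$ shows that $D(2\eta)\le4\eta|\delta|+2\|\varrho\|_1$ for small $\eta$. Hence $|E|\le C\eta|\delta|+C\bar\varrho$. Gronwall's inequality then gives
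\begin{equation}\label{eq:D1}
D(1)\le C(|\delta|+\|\varrho\|_1),\qquad|\Delta|\le C(|\delta|+\bar\varrho).
\end{equation}

Let $\zeta=\Delta$ if $\delta\ge0$ and $\zeta=-\Delta$ otherwise. Let $\zeta_-$ be its negative part. By \eqref{eq:K}, $K\zeta\ge-C\eta|\zeta|-C\zeta_-$. So \eqref{eq:volt} and \eqref{eq:D1} imply
\[
\zeta(z)\ge(1-C\eta)|\delta|-C\int_{S_{t_z}}\zeta_--C\bar\varrho(z).
\]
Fix $\eta$ with $C\eta\le1/2$. Then $\zeta_-(z)\le C\int_{S_{t_z}}\zeta_-+C\bar\varrho(z)$, and Gronwall's inequality gives $\|\zeta_-\|_1\le C\|\varrho\|_1$. We conclude that
\begin{equation}\label{eq:sign}
\tfrac12|\delta|-C\bar\varrho\le\zeta\le C|\delta|+C\bar\varrho,\qquad\|\bar\varrho\|_1\le C\omega(h).
\end{equation}

\paragraph{Step 6: proof of (i).}
By \eqref{eq:reduce} and \eqref{eq:D1}, it suffices to bound $|\delta|$ by a constant times $\omega(h)$. If this fails, there are $\theta_j\in\Theta_L$ with $\delta_j\neq0$ and $\omega(h_j)/|\delta_j|\to0$. In particular $h_j\to0$.

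By \eqref{eq:sign}, $\Delta_j/\delta_j$ is within $o(1)$ in $L_1$ of a function $\chi_j$ with values in $[1/2,C]$. The functions $p_j(z)G_j(w,z)\chi_j(w)$ are nonnegative and uniformly bounded. So along a subsequence $\gamma_j/\delta_j$ converges weakly in $L_1$ to a bounded $\gamma\ge0$. By \eqref{eq:glow}, $\gamma(w,z)\ge c/(8L^2)$ when $z-w\in U_{\eta_0}$.

By \eqref{eq:psi}, $\psi_j/\delta_j$ and $\beta_j/\delta_j$ also converge weakly in $L_1$, to bounded limits $\psi$ and $\beta$. Each $\cL_k$ is a bounded linear map between $L_1$ spaces, and so is weakly continuous. Divide \eqref{eq:LE} by $\delta_j$ and pass to the limit. This gives $\cL_k(\beta,\psi,\gamma)=0$ for every $k$. By Lemma~\ref{lem:rigid}, $\theta_0$ is of P\'olya type, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}\label{sec:rigid}

Only the true parameter appears, so we drop the index $0$. By Fubini's theorem, for almost every $z$ the hypotheses hold almost everywhere in the other variables. Call such a point good. Fix a good $z$, write $t=t_z>0$, and suppress $z$ in $\beta,\psi,\gamma$.

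\paragraph{Step 1: from moments to likelihoods.}
The function
\[
\Psi(\bx)=\Big[\beta+\sum_i\psi(x_i)\Big]J_t(\bx)+\int_{S_t}\gamma(w)J_t(\bx,w)\,dw
\]
is the Janossy density of a finite signed measure on configurations in $S_t$. By Lemma~\ref{lem:mom}(a), the number of points has an exponential moment under its total variation. Recall that
\begin{equation}\label{eq:MJ}
M_k(\bx)=\sum_{l\ge0}\frac1{l!}\int_{S_t^l}J_t(\bx,\bw)\,d\bw .
\end{equation}
The same sum, applied to $\Psi$, shows that the factorial moment densities of the signed measure are $\cL_k(\beta,\psi,\gamma)=0$.

For bounded $f\ge0$, all moments of $\sum_if(x_i)$ under the signed measure therefore vanish. Its Laplace transform is analytic on an open half-plane containing $[0,\infty)$, and so vanishes too. The Laplace functional determines the measure, so $\Psi=0$ a.e.

Define
\[
\nu(dw)=\gamma(w)\,e^{-\int_{S_t}G(w,y)dy}\,dw,\qquad
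\ell(w;\bx)=\lambda(w;\bx)\prod_i\Big(1+\frac{G(w,x_i)}{\lambda(x_i;\bx)}\Big).
\]
The measure $\nu$ on $S_t$ is nonnegative. Its density is bounded above, and is bounded away from zero on $(z-U_\eta)\cap S$. Both bounds are uniform in $z$. Dividing $\Psi=0$ by $J_t(\bx)$ and using \eqref{eq:J}, we get
\begin{equation}\label{eq:affine}
\int\ell(w;\bx)\,\nu(dw)=-\beta-\sum_i\psi(x_i).
\end{equation}
If $\bx\prec y$, then checking the cases $w\prec y$ and $y\prec w$ gives
\[
\ell(w;\bx,y)-\ell(w;\bx)=\ell(w;\bx)\frac{G(w,y)}{\lambda(y;\bx)}+G(y,w).
\]
By \eqref{eq:affine}, the $\nu$-integral of this difference does not depend on $\bx$. Comparison with the empty configuration yields, for almost all $\bx\prec y$ in $S_t$,
\begin{equation}\label{eq:R}
\int\ell(w;\bx)G(w,y)\,\nu(dw)=\kappa(y)\lambda(y;\bx),\qquad\kappa(y):=\int\frac{\mu(w)}{\mu(y)}G(w,y)\,\nu(dw).
\end{equation}
For each $y$, the function $G(w,\cdot)$ is continuous at $y$ for almost every $w$, and so is $G(\cdot,w)$. Dominated convergence thus shows that $\kappa$ is continuous, and justifies the limits below.

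\paragraph{Step 2: coincident events.}
In \eqref{eq:R}, let $x_1\prec\dots\prec x_k\prec y$ all tend to a point $y_0$ in the closure of $S_t$. Then $\lambda(x_i;\bx)\to\mu(y_0)+(i-1)c$ and $\lambda(y;\bx)\to\mu(y_0)+kc$. Put $v(w)=G(w,y_0)$ and $\pi_k(\xi)=\prod_{j=0}^{k-1}(\mu(y_0)+jc+\xi)$. After multiplication by $\pi_k(0)$, the limit of \eqref{eq:R} is
\[
\int\mu\,v\,\pi_k(v)\,d\nu=\kappa(y_0)\mu(y_0)\pi_k(c)=\pi_k(c)\int\mu\,v\,d\nu .
\]
The polynomials $\pi_0,\pi_1,\pi_2$ span the quadratics. So the same identity holds with $(\xi-c)^2$ in place of $\pi_k$, that is, $\int\mu\,v\,(v-c)^2d\nu=0$. Since $\nu\ge0$,
\begin{equation}\label{eq:two}
G(w,y_0)\in\{0,c\}\quad\text{for $\nu$-almost every }w .
\end{equation}

\paragraph{Step 3: excluding the value zero.}
Subtract the case $k=0$ of \eqref{eq:R} from the case $k=1$, and let $y\to z$. For almost every $x\in S_t$,
\begin{equation}\label{eq:R1}
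\kappa(z)G(x,z)=\int\Big[G(x,w)+\frac{\mu(w)}{\mu(x)}G(w,x)\Big]G(w,z)\,\nu(dw).
\end{equation}
Here $\kappa(z)>0$, and the right side is continuous in $x$.

Let $u\in\partial B$ lie in the interior of $[0,1]\times[-1,1]^d$. There is a good $z$ with $z-u$ in the interior of $S$. If $g(u)>0$, the left side of \eqref{eq:R1} would have a jump at $x=z-u$, which is impossible. Thus $g$, extended by zero, is continuous on $[0,1]\times[-1,1]^d$. In particular, \eqref{eq:R1} holds for all $x\in S_t$.

Apply \eqref{eq:two} to a countable dense set of points $y_0$. For $\nu$-almost every $w$, the continuous function $G(w,\cdot)$ takes values in $\{0,c\}$ on the connected set $\{y:t_w<t_y\le t\}$. It tends to $c$ as $y\to w$, so it equals $c$ on the whole set. Hence \eqref{eq:R1} becomes
\begin{equation}\label{eq:R2}
\kappa(z)G(x,z)=c\int_{x\prec w}G(x,w)\,\nu(dw)+\frac{c^2F(t_x)}{\mu(x)},\qquad F(\tau):=\int_{S_\tau}\mu\,d\nu .
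\end{equation}

We also obtain $g=c$ on $[0,\eta]\times[-1,1]^d$. Indeed, let $u$ be interior to this set. The pairs $(w,z)\in S^2$ with $z-w\in U_\eta$ and $w+u\in S_{t_z}$ have positive measure. For almost all of them, we have just shown that $G(w,w+u)=c$.

\paragraph{Step 4: both functions are constant.}
For $(t-\eta)_+<t_x<t$, equation \eqref{eq:R2} now reads
\[
F(t_x)=\mu(x)W(t_x),\qquad W(\tau):=\kappa(z)/c-\nu(S_t\setminus S_\tau).
\]
On this time interval $F>0$, and hence $W>0$. Both functions are Lipschitz. So $\mu=F/W$ depends only on time there, and is locally Lipschitz. The definitions of $F$ and $W$ then give $F'=\mu W'$ a.e., whence $\mu'=0$ a.e. The intervals attached to good points cover $(0,1)$, so $\mu$ is constant on $S$.

Now $\kappa(z)=c\,\nu(S_t)$, and \eqref{eq:R2} becomes
\[
\nu(S_t)\,(G(x,z)-c)=\int_{x\prec w}(G(x,w)-c)\,\nu(dw).
\]
If $t\ge\eta$, then $\nu(S_t)$ is bounded away from zero by \eqref{eq:vol}. If $t<\eta$, we already know that $G(x,z)=c$. Thus, for every $x$ and almost every $z$ with $x\prec z$,
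\[
|G(x,z)-c|\le C\int_{x\prec w\prec z}|G(x,w)-c|\,dw .
\]
Gronwall's inequality and continuity give $G(x,z)=c$ for all $x\prec z$. \qed

\subsection{Proof of Theorem \ref{thm:id}}\label{sec:polya}

If $\theta_0$ is not of P\'olya type, apply Theorem~\ref{thm:stab}(i) with $L$ large enough to cover both parameters.

For the converse we use the classical mixed Poisson form of the P\'olya process \cite{Feller}. Let $\Xi$ be a gamma variable with shape $\mu_0/c$ and rate one. Given $\Xi$, take a Poisson process on $S$ with intensity $\Xi ce^{ct}$. After $k$ events in $S_t$, the conditional mean of $\Xi$ is $(\mu_0/c+k)e^{-ct}$. The conditional intensity is therefore $\mu_0+ck$, so this process has the law of $N$.

It follows that $Y$ is mixed Poisson with intensity $\Xi ce^{ct}p_0(t,s)$. For every $\rho>1$, the parameter
\[
\big(\rho\mu_0,\ \rho c,\ \rho^{-1}e^{-(\rho-1)ct}p_0(t,s)\big)
\]
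gives the same gamma shape and the same recorded intensity. It therefore gives the same law. \qed

\subsection{Proof of Theorem \ref{thm:post}}

The following lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}[Divergences]\label{lem:chi}
There is $C=C(L)$ such that $h(\theta,\theta')\le C\|\theta-\theta'\|_\infty$ on $\Theta_L$. If moreover $\mu'\ge\mu$, $g'\ge g$, $p'\le p$ and $\|\theta-\theta'\|_\infty\le\epsilon\le1/C$, then
\[
\chi^2:=\int(dP_\theta/dP_{\theta'}-1)^2\,dP_{\theta'}\le C\epsilon^2 .
\]
\end{lemma}

We use the following form of \cite[Theorem 2.1]{GV} for i.i.d.\ data. Let $\tilde e_n\le e_n\to0$ and $n\tilde e_n^2\to\infty$. Suppose that the prior gives mass at least $e^{-C_1n\tilde e_n^2}$ to the set where $\E_0\log(j_{\theta_0}/j_\theta)$ and $\E_0\log^2(j_{\theta_0}/j_\theta)$ are at most $\tilde e_n^2$. Suppose also that, outside a set of prior mass at most $e^{-(C_1+4)n\tilde e_n^2}$, the model has Hellinger packing entropy $O(ne_n^2)$ at radius $e_n$. Then the posterior mass outside a Hellinger ball of radius $Me_n$ about the truth tends to zero in probability, for large $M$.

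For $x>0$ we have $\log x\le x-1$ and $x\log^2x\le(x-1)^2$. So both expectations are at most the $\chi^2$ divergence of $P_{\theta_0}$ from $P_\theta$. Lemma~\ref{lem:chi} and Assumptions~\ref{ass:mass} and~\ref{ass:sieve} now verify the conditions, with $\tilde e_n$ and $e_n$ large multiples of $\bar\epsilon_n$ and $\epsilon_n$. This gives the Hellinger rate. Parts (i) and (ii) follow from Theorem~\ref{thm:stab}, since $\epsilon_n\ge n^{-1/2}$ for large $n$. \qed

\subsection{Proof of Proposition \ref{prop:gp}}

We first check three properties of each $W_i$, for some $e_n\asymp\bar\epsilon_n$ and every $c_2$:
\[
\mathbb P(\|W_i-w_i\|_\infty\le e_n)\ge e^{-ne_n^2},\qquad\mathbb P(W_i\notin\mathcal B_n)\le e^{-c_2ne_n^2},
\]
where $\mathcal B_n$ has supremum-norm entropy $O(n\epsilon_n^2)$ at a radius $O(\epsilon_n)$. The box $B$ is handled by extending $w_2$ to a cube.

In case (i), the small-ball exponent is $O(\epsilon^{-(d+1)/\alpha})$ by \cite[Lemma 3]{VZ11}. The reproducing kernel Hilbert space is the Sobolev space of order $\alpha+(d+1)/2$. Extend $w_i$ to a compactly supported $C^\alpha$ function, and cut off its Fourier transform smoothly at frequency of order $\epsilon^{-1/\alpha}$. This gives a uniform $\epsilon$-approximation with squared Sobolev norm $O(\epsilon^{-(d+1)/\alpha})$. By \cite[Theorem 2.1]{VZ08}, the three properties hold at any rate $\epsilon$ for which the sum of these two bounds is at most $n\epsilon^2$. This is the stated rate.

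In case (ii), the three properties with $c_2=4$ are \cite[Theorem 3.1]{VZ09}. Replacing its sets $\mathcal B_n$ by $\mathcal B_{jn}$, for a large fixed integer $j$, gives any $c_2$.

Now suppose that $\|W_i-w_i\|_\infty\le e_n$ for each $i$, and that $Z_1,Z_2,-Z_3\in[e_n,2e_n]$. The links are monotone and Lipschitz, so $\theta$ lies in the set of Assumption~\ref{ass:mass}, with $\bar\epsilon_n$ a multiple of $e_n$. The condition on the intercepts has probability of order $e_n^3$, which is absorbed in $c_1$. For the sieves, take the images of $\{W_i\in\mathcal B_n,\ |Z_i|\le n\}$. The map $W_3\mapsto W_3(0,\cdot)$ does not increase supremum distances, so the spatial version is covered too. \qed

\subsection{Proof of Theorem \ref{thm:dark}}

We use a one-step correction with sample splitting, as in \cite[Chapter 25]{vdV}. Parametrise by
\[
\vartheta=(\mu,g,q)\in\mathbb H=L_2(S)\times L_2(B)\times L_2([0,1]^d),\qquad q=1/p .
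\]
The map $\cE=(\cE_0,\cE_1)$ in \eqref{eq:E} is affine in $m=(m_1,m_2)$. It is also affine in $\vartheta$, apart from the product $Gq$. Its derivative $\mathsf D(\vartheta,m)$ in $\vartheta$ is a bounded operator from $\mathbb H$ to $L_2$. In operator norm, this derivative is continuous under uniform convergence of $(\vartheta,m)$.

\paragraph{Step 1: the derivative is bounded below.}
For small $\epsilon>0$, the parameter $\theta_\epsilon=(\mu_0,g_0+\epsilon,(1-\epsilon)p_0)$ is interior to $\Theta_{L+1}$. Apply \eqref{eq:spatial} with truth $\theta_\epsilon$ and competitor $\vartheta_\epsilon+\tau v$, for bounded $v$, and let $\tau\to0$. This gives $\|v\|_2\le C\|\mathsf D(\vartheta_\epsilon,m^{\theta_\epsilon})v\|_2$, with $C$ independent of $\epsilon$. By Lemma~\ref{lem:mom}(d) and density,
\begin{equation}\label{eq:below}
\|v\|_2\le C\|\mathsf D(\vartheta_0,m^0)v\|_2\qquad(v\in\mathbb H).
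\end{equation}

\paragraph{Step 2: the estimator.}
Form the posterior from the first half of the sample, using the spatial Mat\'ern prior with $\alpha=d+1$ and clipped links. Put $\rho_n=n^{-1/3}\log n$. Fix a countable dense subset of $\mathcal K$. Let $\hat\theta$ be its first element whose Hellinger ball of radius $\rho_n$ has posterior mass above $1/2$, or a fixed element if there is none.

With probability tending to one, Theorem~\ref{thm:post} gives $h(\hat\theta,\theta_0)\le2\rho_n$. Then $v=\hat\vartheta-\vartheta_0$ and $\hat m=m^{\hat\theta}$ satisfy
\begin{equation}\label{eq:pilot}
\|v\|_2+\|\hat m-m^0\|_2\le C\rho_n,\qquad\|v\|_\infty\le C\rho_n^{2/3}.
\end{equation}
The first bound follows from Theorem~\ref{thm:stab}(ii) and Lemma~\ref{lem:mom}(c). The second is interpolation between $L_2$ and $C^{d+1}$ in dimension at most $d+1$.

Hence $\hat{\mathsf D}=\mathsf D(\hat\vartheta,\hat m)$ converges in probability to $\mathsf D(\vartheta_0,m^0)$. Let $\hat u\in\mathbb H$ represent the functional $v\mapsto\int_Av_q\hat m_1$, where $v_q$ is the last component of $v$. Put
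\[
\hat\phi=\hat{\mathsf D}(\hat{\mathsf D}^*\hat{\mathsf D})^{-1}\hat u ,
\]
and $\hat\phi=0$ if the inverse does not exist. By \eqref{eq:below}, the inverse exists with probability tending to one, and $\hat\phi$ converges in $L_2$, in probability. The affine functional
\[
m\mapsto\int_A(\hat q-1)m_1-\langle\hat\phi,\cE(\hat\theta;m)\rangle
\]
has the form $\hat f_0+\int\hat f_1m_1+\int\hat f_2m_2$. The coefficients $\hat f_k$ converge in $L_2$, in probability, to their values at $\hat\theta=\theta_0$. Set $\hat T=\hat f_0+T_{\hat f_1}+T_{\hat f_2}$, and let $T$ be the same statistic at $\hat\theta=\theta_0$.

Let $\hat H_n$ be the mean of $\hat T$ over the second half of the sample. Let $\hat V_n$ be twice its empirical variance there.

\paragraph{Step 3: bias and limit law.}
Since $\cE(\theta_0;m^0)=0$, expanding \eqref{eq:E} gives
\[
\|\cE(\hat\theta;m^0)-\hat{\mathsf D}v\|_2\le C\|v\|_\infty\big(\|v\|_2+\|\hat m-m^0\|_2\big).
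\]
Also $\langle\hat\phi,\hat{\mathsf D}v\rangle=\int_Av_q\hat m_1$. Conditionally on the first half of the sample, it follows that
\begin{equation}\label{eq:bias}
|\E_0\hat T-H_A(\theta_0)|\le C(1+\|\hat\phi\|_2)\,\|v\|_\infty\big(\|v\|_2+\|\hat m-m^0\|_2\big).
\end{equation}
By \eqref{eq:pilot}, this is $O_P(\rho_n^{5/3})=o_P(n^{-1/2})$. By Lemma~\ref{lem:mom}(c), $\E_0(\hat T-T)^2\to0$ in probability. The central limit theorem and the law of large numbers give both limits, with $V=2\operatorname{Var}_0T$.

To see that $V>0$, apply \eqref{eq:bias} with pilot $\theta_0$ and truth $\theta=(\mu_0,g_0,(1-\epsilon)p_0)$. It gives $\E_\theta T=H_A(\theta_0)+\epsilon\int_Am_1^0+O(\epsilon^2)$, which is not constant in $\epsilon$. Since $P_\theta\ll P_{\theta_0}$, the statistic $T$ is not $P_{\theta_0}$-almost surely constant. \qed

\section{Conclusion}

Under Assumption~\ref{ass:reg}, and outside the P\'olya case, the recorded part of a Hawkes process determines the rate of unrecorded events at almost every time and place. Learning the reporting probability together with the background and the kernel costs at most a factor $\sqrt{\log n}$ in the contraction rate. We do not know whether this factor is necessary.

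The information comes from the dependence between events, so the conclusions rest on the model. We used Poisson offspring, independent reporting, a background shared by the sequences, and an empty initial history. The stability constant must deteriorate as the kernel tends to zero. We have not treated a single stationary catalogue, or the cost of computing the posterior.

\appendix

\section{Technical lemmas}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:mom}}

(a) We have $1/L\le\lambda(z;N)\le L(1+N(S_{t_z}))$. Thinning a common Poisson random measure realises $N$ as a subset of the P\'olya process with $\mu=c=L$. By Section~\ref{sec:polya}, that process is mixed Poisson with intensity $\Xi Le^{Lt}$, where $\Xi$ is standard exponential. Its total count has the stated geometric tail, and its factorial moment densities are at most $k!(Le^L)^k$.

(b) Sum a nonnegative test function over tuples $(\bx,z)$ of distinct points of $N$ with $\bx\prec z$. By predictability, the expectation is unchanged if the sum over $z$ is replaced by an integral against $\lambda(z;N)\,dz$. Now write $\lambda(z;N)=\lambda(z;\bx)+\sum_{w\in N\setminus\bx}G(w,z)$. The two parts give the two terms.

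(c) Expand $T_f^2$ according to which points the two tuples share. Each of the finitely many terms integrates a product of two copies of $f$ against some $m_j$, $j\le2k$. By (a), Cauchy--Schwarz and $|S|=1$, each term is at most $C_k\|f\|_2^2$. Next,
\[
|\E_\theta T_f-\E_{\theta'}T_f|\le h(\theta,\theta')\,(2\E_\theta T_f^2+2\E_{\theta'}T_f^2)^{1/2}.
\]
Take $f=m_k^\theta-m_k^{\theta'}$.

(d) Use \eqref{eq:MJ} with $t=1$. Each term is continuous in $\theta$, uniformly in $\bx$. The terms with $l>l_0$ sum to at most $l_0^{-1}\int M_{k+1}(\bx,w)\,dw\le C_{k+1}/l_0$. \qed

\subsection{Proof of Lemma \ref{lem:chi}}

We prove the second claim first. Write $p'=p(1-\xi)$, with $0\le\xi\le L\epsilon$. Let $J,J'$ be the densities \eqref{eq:J} on $S$ for the two parameters, and let $\E'$ denote expectation under $J'$. Let $\tilde J$ be the density obtained from $J'$ by deleting each point $x$ with probability $\xi(x)$. Then $P_\theta$ and $P_{\theta'}$ arise from $J$ and $\tilde J$ by the same thinning, which cannot increase $\chi^2$.

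Keeping only the terms with at most one deleted point gives
\[
\tilde J(\bx)\ge J'(\bx)\,(1+X)\prod_i(1-\xi(x_i)),\qquad X=\int\xi(w)\frac{J'(\bx,w)}{J'(\bx)}\,dw\ge0 .
\]
Put $W=J/J'$ and $Z=W^2\prod_i(1-\xi(x_i))^{-1}$. Then
\begin{equation}\label{eq:chi}
1+\chi^2\le\E'\frac Z{1+X}\le\E'\big[Z-X+X^2+X|Z-1|\big].
\end{equation}

For a configuration of $k$ points, $0\le\lambda'-\lambda\le\epsilon(1+k)$. The product of intensity ratios in $W$ thus lies in $[1-L\epsilon k(1+k),1]$. So $|W-1|\le C\epsilon(1+k)^2e^{\epsilon k}$, and
\[
\Big|Z-1-2(W-1)-\sum_i\xi(x_i)\Big|\le C\epsilon^2(1+k)^Ce^{C\epsilon k}.
\]
We have $\E'W=1$ and $\E'X=\E'\sum_i\xi(x_i)$. For small $\epsilon$, Lemma~\ref{lem:mom}(a) now gives $\E'[Z-X]\le1+C\epsilon^2$ and $\E'(Z-1)^2\le C\epsilon^2$.

It remains to bound $\E'X^2$. Fix $w$, and put $f=2G'(w,\cdot)+G'(w,\cdot)^2/\lambda'$, where $\lambda'=\lambda'(\cdot;N)$. Then
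\[
\Big(\frac{J'(N,w)}{J'(N)}\Big)^2=\lambda'(w)^2\;e^{\int G'(w,\cdot)^2/\lambda'}\;\Big[e^{-\int f}\prod_{x\in N}\Big(1+\frac{f(x)}{\lambda'(x)}\Big)\Big].
\]
The middle factor is at most $e^{L^3}$. The bracket is the terminal value of a nonnegative local martingale that equals one up to time $t_w$. Its conditional mean given the history before $t_w$ is therefore at most one. The expectation of the display is thus at most $e^{L^3}\E'\lambda'(w)^2\le C$. Hence $\E'X^2\le C\epsilon^2$, and \eqref{eq:chi} gives $\chi^2\le C\epsilon^2$.

For the first claim, compare both parameters with $(\mu\vee\mu',g\vee g',p\wedge p')$ and use $h^2\le\chi^2$. Large distances are covered by $h\le\sqrt2$. \qed

\section{Proofs of other results}

\subsection{Proof of Proposition \ref{prop:lower}}

(i) Let $\mathrm{kl}(u,v)=u\log(u/v)-u+v$. By the branching construction, the Kullback--Leibler divergence between two complete-data laws is
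\[
\int\mathrm{kl}(\mu,\mu')+\iint M_1(x)\,\mathrm{kl}(G(x,z),G'(x,z))\,dx\,dz+\int M_1\,[\mathrm{kl}(p,p')+\mathrm{kl}(1-p,1-p')].
\]
Perturb one component of $\theta_0$ on a fixed cube where it is interior to its allowed range. For $g$, take the cube near the origin. For uniformly small perturbations, the divergence is at most $C\|\theta-\theta'\|_2^2$.

Place of order $j^{d+1}$ disjoint smooth bumps in the cube, each of width $1/j$ and height $\epsilon j^{-\alpha}$. For small fixed $\epsilon$, every choice of signs stays in the class. Changing one sign costs $O(n\epsilon^2j^{-2\alpha-d-1})$ in $n$-sample divergence. With $j\asymp n^{1/(2\alpha+d+1)}$, Assouad's lemma \cite[Section 2.7]{Tsy} gives an $L_1$ risk of order at least $j^{-\alpha}$.

(ii) Let $\phi\neq0$ be smooth, with compact support in the interior of $S_\tau$. Put
\[
f_j(w)=\epsilon j^{-\alpha}\phi(w)\cos(jt_w),\qquad\theta_j=\big(\mu_0+f_j,\ g_0,\ p_0\mu_0/(\mu_0+f_j)\big).
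\]
For small fixed $\epsilon$, these parameters lie in the class, and $\|p_j-p_0\|_1\asymp j^{-\alpha}$.

All events in $S_\tau$ are spontaneous. The reported and the hidden ones form independent Poisson processes. Only the intensity of the hidden ones changes, by $f_j$. A hidden event affects $Y$ only through its set of children. These lie outside $S_\tau$, where the parameters agree.

The nonempty sets of children of these hidden events form a Poisson process on the space of configurations. On configurations of size $k$, its intensity with respect to $d\bx/k!$ changes by
\[
\int f_j(w)\,e^{-\int_Sg_0(y-w)dy}\prod_{i\le k}g_0(x_i-w)\,dw .
\]
Integrating by parts $l$ times in $t_w$ bounds this by $C_l^{k+1}j^{-l}$. The total variation distance between two Poisson laws is at most the $L_1$ distance between their intensities. Summing over $k$ shows that the $n$-sample laws of $\theta_j$ and $\theta_0$ are within $C_l'nj^{-l}$ in total variation.

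Take $j=\lceil n^{2/l}\rceil$. This distance then tends to zero, and Le Cam's two-point bound gives a risk of order at least $n^{-2\alpha/l}$. The integer $l$ is arbitrary. \qed

\end{document}
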